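# Optimal Computation and Communication for Variance-Reduced Learning over Networks under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion-AVRG algorithm of Yuan, Ying, Liu and Sayed [1] lets $K$ networked agents minimize an empirical risk over $N$ samples, while each agent reads its data in reshuffled order and stores a constant number of vectors. Its guarantee covers smooth risks and equal local data sizes. It requires on the order of $\kappa^2(1-\lambda)^{-1}\log(1/\epsilon)$ epochs, where $\kappa$ is the condition number and $1-\lambda$ is the spectral gap of the network. This work develops an accelerated variant that needs $O((1+\sqrt{\kappa/N})\log(1/\epsilon))$ epochs and $O(\sqrt{\kappa/(1-\lambda)}\,\log(2K)\log(1/\epsilon))$ communication rounds in total. The result allows arbitrary data sizes and a non-smooth regularizer, and only the global risk has to be strongly convex. The epoch count is optimal for $\kappa\ge N$. The communication count is optimal in the worst case over networks and data allocations. The proof follows the risk of the samples that have not yet been used, and does not require the iterates to be stable under changes in the sample order.

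**Index Terms:** random reshuffling, exact diffusion, variance reduction, acceleration, communication complexity, AVRG.

## I. Introduction and Motivation

A network of agents that trains a common model without a central node pays for gradient evaluations and for exchanges between neighbors. Variance reduction lowers the first cost, and momentum lowers the second. The known ways of obtaining both savings draw every mini-batch independently from the whole local data set.

In practice, data are usually shuffled and then read once per epoch. The resulting gradient estimates are biased, because the current iterate depends on which samples remain. Yuan et al. [1] proved that exact linear convergence over a network is nevertheless possible, but their rate is far from the rates available under independent sampling. We show that this gap can be closed without giving up reshuffled passes, constant vector storage, or the amortized computation of full gradients.

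### A. Problem Formulation

Agent $k$ holds a set $\mathcal S_k$ of $N_k$ samples, and $N=\sum_kN_k$. Let $Q_n$ be the loss of sample $n$, let $k(n)$ be its owner, and put $q_k=N_k/N$. The agents seek the minimizer $w^\star\in\mathbb R^M$ of

$$
f=J+R,\qquad J=\frac1N\sum_{n=1}^NQ_n=\sum_{k=1}^Kq_kJ_k,\qquad J_k=\frac1{N_k}\sum_{n\in\mathcal S_k}Q_n. \tag{1}
$$

They communicate through a symmetric, doubly stochastic matrix $A$ whose second largest eigenvalue is at most $\lambda\in[0,1)$. One multiplication by $A$ is one *round*.

**Assumption 1.** Each $Q_n$ is convex with a $\delta$-Lipschitz gradient. The risk $J$ is $\nu$-strongly convex with an $L$-Lipschitz gradient. The function $R$ is proper, closed and convex, and every agent can evaluate its proximal map. ∎

We write $\kappa=\delta/\nu$. The choice $L=\delta$ is always valid. A number $P\in[1,K]$ is called *admissible* if

$$
Kq_k\nabla J_k\ \text{ is $PL$-Lipschitz for every }k. \tag{2}
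$$

A partial sum of convex losses is at least as smooth as the full sum, so $P=K$ is always admissible. For the same reason we may assume $\delta\le NPL/K$, decreasing $\delta$ if necessary. If the data sizes are equal and $L$ is a Lipschitz constant of every $\nabla J_k$, then $P=1$ is admissible.

### B. Related Work

Diffusion-AVRG [1] combines the amortized variance-reduced gradient (AVRG) of [2] with exact diffusion [3]. Theorem 1 of [1] assumes $R=0$, equal data sizes, and a step-size of order at most $K\nu(1-\lambda)/(N\delta^2)$. The resulting factor per epoch is $1-O((1-\lambda)/\kappa^2)$, with network-dependent constants. The unbalanced and proximal versions in [1] have no convergence theorem.

Later work on reshuffling has mainly treated a single agent. Omitting $\log(1/\epsilon)$, Malinovsky et al. [5] obtain $O(\kappa^{3/2})$ epochs for reshuffled SVRG [4]. For large $N$ they improve this to $O(\kappa)$, or to $O(\kappa\sqrt{\kappa/N})$ with strongly convex losses. The count $O(\kappa)$ is proved with a gradient table in [6] and with constant storage in [7]. Shamir [8] treats least squares. The recent survey [9, Sec. 3.6] records that the reshuffled rates remain behind the accelerated rates for independent sampling. Over networks, reshuffling without variance reduction gives sublinear rates [10].

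With full gradients, accelerated decentralized methods are available [11], [12]. With independent sampling, accelerated finite-sum methods were developed in [13] and [14], and CESAR [15] replaces local condition numbers by global ones. These are the closest results in terms of complexity. They also permit importance sampling, which is not considered here.

Liu [16] recently analyzed reshuffled SGD with step-sizes of order $1/\delta$, building on [17], [18]. That argument exchanges two samples and uses the nonexpansiveness of gradient steps. It does not apply to the momentum steps that save communication, since these can be exponentially unstable on non-quadratic convex functions [19].

### C. Contribution

This work makes three contributions. First, it gives a decentralized reshuffled method with the costs in Table I. Second, its guarantee covers unbalanced data and non-smooth regularizers, the two settings left without a theorem in [1]. Third, it introduces a way to analyze momentum under reshuffling. The potential function contains only unused samples, so removing a batch can only decrease it. The resulting point is certified only on unused samples, so we split each epoch into two halves and let each half supply the reference point for the other.

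**Table I.** Orders of cost for $L=\delta$, with $\log(1/\epsilon)$ omitted. An epoch is $O(N_k)$ gradient evaluations at agent $k$.

| Method | Data access | Epochs | Rounds |
|---|---|---|---|
| Diffusion-AVRG [1] | reshuffling | $\kappa^2/(1-\lambda)$ | $(N/K)\,\kappa^2/(1-\lambda)$ |
| Single agent [6], [7] | reshuffling | $\kappa$ | not applicable |
| Kovalev et al. [12] | full gradients | $\sqrt\kappa$ | $\sqrt{\kappa/(1-\lambda)}$ |
| Li et al. [14] | independent | $1+\sqrt{K\kappa/N}$ | $\sqrt{\kappa/(1-\lambda)}$ |
| **This work**, $P=1$, equal sizes | reshuffling | $1+\sqrt{K\kappa/N}$ | $\sqrt{\kappa/(1-\lambda)}$ |
| **This work**, $P=K$, any sizes | reshuffling | $1+\sqrt{\kappa/N}$ | $\sqrt{\kappa/(1-\lambda)}\,\log(2K)$ |

In [1], $\nu$ is the modulus of a single loss. Even if that loss supplies all the curvature, so that $J$ has modulus $\nu/N$, the last row gives $O(\sqrt{\delta/\nu})$ epochs.

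The remaining ingredients are known. The outer recursion is an accelerated inexact proximal-point scheme in the manner of [20], [21]. The inner recursion uses Nesterov's momentum in the form of [22], with the stochastic energy estimate of [23]. Repeated mixing inside an accelerated method appears in [24]. The use of Bregman terms to absorb variance and disagreement follows [25], [26]. The exchange between the two halves resembles cross-fitting in statistics.

**Notation.** For a network vector $x=\{x_k\}_{k=1}^K$, let

$$
\bar x=\frac1K\sum_kx_k,\qquad \|x\|_K^2=\frac1K\sum_k\|x_k\|^2,\qquad |x|^2=\frac1K\sum_k\|x_k-\bar x\|^2 .
$$

Thus $|x|$ measures disagreement. We put $D_n(x,y)=Q_n(x)-Q_n(y)-\langle\nabla Q_n(y),x-y\rangle\ge0$. The relation $X\lesssim Y$ means $X\le CY$ for a numerical constant $C$ that depends on no parameter, including the parameter $\tau$ below.

## II. Two Key Components

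### A. Exact Diffusion with Polynomial Mixing

Given local gradient estimates $g_i$ and a mixing matrix $W$, proximal exact diffusion [1], [3] takes the form

$$
\psi_i=x_{i-1}-\mu g_i,\qquad z_i=W(\psi_i+z_{i-1}-\psi_{i-1}),\qquad x_{k,i}=\operatorname{prox}_{\mu R}(z_{k,i}).
$$

Gradients enter the mixing step only through $g_i-g_{i-1}$. This will let us use a mixing accuracy that is independent of $N$, $\kappa$ and $\epsilon$.

As in [11], we take $W$ to be a Chebyshev polynomial in $A$. Let $\phi(x)=(2x+1-\lambda)/(1+\lambda)$, which maps $[-1,\lambda]$ onto $[-1,1]$, and let $W=T_d(\phi(A))/T_d(\phi(1))$. Since $T_d(\phi(1))\ge\frac12(1+\sqrt{2(1-\lambda)})^d$, a degree $d=O(\log(2/\gamma)/\sqrt{1-\lambda})$ ensures

$$
\overline{Wx}=\bar x,\qquad |Wx|\le\gamma|x| \tag{3}
$$

for a given $\gamma\in(0,1)$. One multiplication by $W$ costs $d$ rounds.

### B. Amortized Gradients

SVRG corrects sample gradients by their values at a snapshot, and needs the sum of these values. AVRG [2] exploits the fact that such a sum can be accumulated during a reshuffled pass.

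We also use a second consequence of reading every sample exactly once. The tangent planes computed during an epoch average to an affine lower bound on $J$, for every order and every choice of evaluation points. The slope of this bound can drive an accelerated outer step without being unbiased.

## III. Accelerated Diffusion-AVRG Algorithm

Fix an admissible $P$, a small numerical constant $\tau$, and an outer step-size

$$
0<\eta\le\tau^2\min\Big\{\frac{PN}{K\delta},\frac1\nu\Big\}. \tag{4}
$$

Let $\alpha_0=0$ and $\alpha_i=\frac12\big(1+\sqrt{1+4\alpha_{i-1}^2}\big)$, so that $\alpha_i^2=\alpha_{i-1}^2+\alpha_i$. Set

$$
m=\Big\lceil\frac{\sqrt{1+\eta L}}{\tau}\Big\rceil,\quad \mu=\frac{\eta}{\tau\alpha_m^2},\quad \pi_i=\frac{\alpha_i}{2\alpha_m^2},\quad \gamma=\frac{\tau}{P^2},\quad \beta=\frac{\sqrt{\eta\nu}}2 . \tag{5}
$$

Then $\sum_{i=1}^m\pi_i=1/2$. Sample $n$ has a snapshot $\theta_n^t$ in epoch $t$, and we write

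$$
h_n^t=\nabla Q_n(\theta_n^t),\qquad \sigma_k^t=\frac KN\sum_{n\in\mathcal S_k}h_n^t . \tag{6}
$$

---

**Algorithm 1 (accelerated diffusion-AVRG at agent $k$)**

**Initialize** with a common $w^0\in\operatorname{dom}R$. Set $w_k^0=c_k^0=\theta_n^0=\theta_n^1=w^0$. Compute $\sigma^0$ in one preliminary pass, and set $s^0=W^\ell\sigma^0$ for any integer $\ell\ge0$.

**Repeat** for $t=0,1,2,\ldots$

**1.** Reshuffle $\mathcal S_k$ uniformly. Cut the list into $2m$ consecutive batches, whose sizes are drawn from the multinomial law with probabilities $(\pi_1,\ldots,\pi_m,\pi_1,\ldots,\pi_m)$. All draws are independent, and batches may be empty. The first $m$ batches form the first half, and the others form the second half.

**2.** For each half, denote its batches by $\mathcal B_{k,1},\ldots,\mathcal B_{k,m}$. Start from $x_{k,0}=y_{k,1}=z_{k,0}=\psi_{k,0}=c_k^t$ and run, for $i=1,\ldots,m$,

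$$
g_{k,i}=s_k^t+\frac K{N\pi_i}\sum_{n\in\mathcal B_{k,i}}\big(\nabla Q_n(y_{k,i})-h_n^t\big), \tag{7}
$$

$$
\psi_{k,i}=y_{k,i}-\mu\Big(g_{k,i}+\frac{y_{k,i}-c_k^t}\eta\Big),\qquad z_i=W(\psi_i+z_{i-1}-\psi_{i-1}), \tag{8}
$$

$$
x_{k,i}=\operatorname{prox}_{\mu R}(z_{k,i}),\qquad v_{k,i}=\frac{z_{k,i}-x_{k,i}}\mu, \tag{9}
$$

$$
y_{k,i+1}=x_{k,i}+\frac{\alpha_i-1}{\alpha_{i+1}}(x_{k,i}-x_{k,i-1}). \tag{10}
$$

During the same pass, accumulate $\sigma_k^{t+1}$ and

$$
G_k^t=\sum_{\text{halves}}\ \sum_{i=1}^m\pi_i(g_{k,i}+v_{k,i}). \tag{11}
$$

**3.** For $n\in\mathcal S_k$, let $\theta_n^{t+2}$ be the point $y_{k,m}$ from the half that does **not** contain $n$.

**4.** Update

$$
w^{t+1}=W^m(c^t-\eta G^t),\qquad s^{t+1}=W^m(s^t+\sigma^{t+1}-\sigma^t), \tag{12}
$$

$$
c_k^{t+1}=w_k^{t+1}+\frac{1-\beta}{1+\beta}(w_k^{t+1}-w_k^t). \tag{13}
$$

---

Each sample is read once per epoch. At that moment its gradient is evaluated at three points: $y_{k,i}$, $\theta_n^t$ and $\theta_n^{t+1}$. The snapshots of one agent take at most two values per epoch. An agent therefore stores a constant number of vectors and three bits per sample, besides its permutation. Both halves start from $c^t$, and neither uses any result of the other during the epoch.

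**Theorem 1 (Accelerated Linear Convergence).** *There are numerical constants $\tau,C>0$ with the following property. Under Assumption 1, for any data sizes, any admissible $P$ and any $\eta$ satisfying (4), Algorithm 1 obeys*

$$
\frac1K\sum_{k=1}^K\mathbb E\|w_k^{t+1}-w^\star\|^2\le D\rho^t,\qquad \rho=1-\frac{\sqrt{\eta\nu}}2, \tag{14}
$$

*for all $t\ge0$, where $D=\frac C\nu\big(f(w^0)-f(w^\star)+\eta|s^0|^2\big)$. With $P=K$ and the largest $\eta$,*

$$
\rho=1-\frac\tau2\min\Big\{1,\sqrt{\frac{N\nu}\delta}\Big\}.
$$

Since $|s^0|\le\gamma^\ell|\sigma^0|$, the last term of $D$ can be made negligible by communication at initialization. The proof is in Appendix A.

**Sketch of the Proof.** Each half approximates the proximal point of $f$ at $\bar c^t$. Given its first $i-1$ batches, its next batch is a random subset of the samples it has not used. We measure progress by a nonnegative function $F_i$ built from those samples. After scaling, $F_i$ decreases pointwise with $i$, so the energy inequalities for momentum can be summed. The remaining bias is a sampling error for vectors fixed before the epoch, and has variance of order $1/N$ (Lemmas 2 and 3). Exact diffusion controls the disagreement (Lemma 4).

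At the end of one half, all samples of the other half are still unused. This justifies Step 3 and shows that all errors of an epoch are a small fraction of the recent progress and errors (Lemma 5). The outer recursion absorbs errors of this size (Lemma 6). ∎

## IV. Balancing Computation and Communication

### A. Cost of the Algorithm

**Corollary 1.** *Take the largest $\eta$ in (4), and let $0<\epsilon\le D/2$. The left side of (14) is at most $\epsilon$ after*

$$
O\Big(\Big(1+\sqrt{\frac{K\delta}{PN\nu}}\Big)\log\frac D\epsilon\Big)\ \text{epochs}\quad\text{and}\quad O\Big(\sqrt{\frac{L}{\nu(1-\lambda)}}\,\log(2P)\log\frac D\epsilon\Big)\ \text{rounds}. \tag{15}
$$

**Proof.** By (14), $O((\eta\nu)^{-1/2}\log(D/\epsilon))$ epochs suffice. Each uses $4m$ multiplications by $W$. Since $\delta\le NPL/K$ and $\nu\le L$, we have $\eta L\ge\tau^2$, and hence $m=O(\sqrt{\eta L})$. The degree of $W$ is $O(\log(2P)/\sqrt{1-\lambda})$. ∎

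For $P=K$, the network evaluates $O((N+\sqrt{N\kappa})\log(D/\epsilon))$ gradients, divided among the agents in proportion to their data.

The random batch sizes add little waiting time. Let $N_{\max}=\max_kN_k$. Jensen's inequality gives

$$
\mathbb E\max_k\#\mathcal B_{k,i}\le\ln\sum_k\mathbb E\,e^{\#\mathcal B_{k,i}}\le\ln K+(e-1)\pi_iN_{\max}.
$$

The expected parallel gradient time per epoch is thus $O(N_{\max}+m\log K)$. For $P=K$, its second term is within the bound on the number of rounds.

### B. Comparison with Lower Bounds

For $\kappa>161N$, every randomized method needs $\Omega(\sqrt{N\kappa}\log(1/\epsilon))$ gradient evaluations in the worst case as $\epsilon\to0$, whatever its sampling rule [27, Thm. 8]. The next statement adapts the classical constructions of [11], [28] to our parameters; see also [29] for communication bounds under global conditioning.

Call a method *span-based* if every agent starts from zero and obtains new vectors only by linear combination, by evaluating its own sample gradients at vectors it holds, or from its neighbors. Algorithm 1 with $R=0$ and $w^0=0$ is of this type. Its analysis is dimension-free and also holds in $\ell_2$.

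**Proposition 1.** *Let $N\ge2$, $\min\{\delta,L\}\ge2\nu$ and $R=0$. In each of the following cases there is an instance on $\ell_2$ satisfying Assumption 1 on which a span-based method pays the stated cost before any agent reaches $\|w-w^\star\|^2\le\epsilon\|w^\star\|^2$.*

*(a) If $\delta\le NL$, the gradient of some sample is evaluated at least $\frac1{12}\sqrt{\kappa/N}\ln(1/\epsilon)$ times.*

*(b) If distinct agents $k,l$ satisfy $\delta\min\{q_k,q_l\}\ge L$, at least $\operatorname{dist}(k,l)\big(\frac16\sqrt{L/\nu}\ln(1/\epsilon)-1\big)$ rounds are used.*

*Moreover, there are arbitrarily large networks of diameter $\Omega(\log K/\sqrt{1-\lambda})$.*

**Proof.** See Appendix G. ∎

For $P=K$, the epoch count in (15) is therefore optimal up to a constant when $\kappa\ge N$. The round count is optimal in the worst case among span-based methods, including its factor $\log K$.

## V. Conclusion

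Random reshuffling is compatible with simultaneously optimal computation and communication over networks. This holds with constant vector storage, unequal data sizes and a non-smooth regularizer. The guarantee concerns Algorithm 1, not the unmodified recursion of [1], and the constant $\tau$ has not been optimized. We do not claim that the epoch count is optimal when $N\gg\kappa$, or that the factor $\log K$ is needed on every network.

## Appendix A. Proof of Theorem 1

We start with $\tau\le1/4$ and decrease it finitely many times, each time according to a numerical constant. All random quantities below take finitely many finite values, so terms may be moved across inequalities.

Put $a_i=\mu\alpha_i$ and $b_i=\mu\alpha_i^2$. Since $\frac12\le\alpha_i-\alpha_{i-1}\le1$ and $\alpha_1=1$, we have $\alpha_m\ge m/2$ and $\alpha_{i+1}\le2\alpha_i$ for $i\ge1$. From (4) and (5),

$$
b_i=b_{i-1}+a_i,\quad \pi_i=\frac{a_i}{2b_m},\quad b_m=\frac\eta\tau,\quad \mu\Big(L+\frac1\eta\Big)\le4\tau,\quad \frac{K\delta b_m}N\le\tau P. \tag{16}
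$$

Using also $m\tau^{m-1}\le1$,

$$
1+\eta L\le m^2,\qquad P^3\gamma^2\le\tau,\qquad P^3m^2\gamma^{2m}\le\tau. \tag{17}
$$

Because $W$ preserves averages, induction gives

$$
\bar s^t=\frac1N\sum_nh_n^t,\qquad \bar z_i=\bar\psi_i. \tag{18}
$$

### A. Error Quantities

For a list $\omega=(\omega_n)_{n=1}^N$ of vectors, define the norm

$$
\|\omega\|_*^2=\frac1{\delta N}\sum_n\|\omega_n\|^2+\frac1{PLK}\sum_k\Big\|\frac KN\sum_{n\in\mathcal S_k}\omega_n\Big\|^2 .
$$

**Lemma 1 (Gradient Differences).** *Let $\mathcal O$ be a set of samples, and let $x$ and $y_n$ be arbitrary points. Put $\omega_n=\nabla Q_n(x)-\nabla Q_n(y_n)$ on $\mathcal O$ and $\omega_n=0$ elsewhere. Then*

$$
\|\omega\|_*^2\le\frac4N\sum_{n\in\mathcal O}D_n(x,y_n).
$$

**Proof.** A nonnegative function $\phi$ with an $L'$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2L'\phi$. Apply this to $D_n(\cdot,y_n)$ with $L'=\delta$. Then apply it to $\frac KN\sum_{n\in\mathcal O\cap\mathcal S_k}D_n(\cdot,y_n)$ with $L'=PL$, which is valid by (2) and convexity of the omitted losses. ∎

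Define the proximal point of epoch $t$ and two associated vectors by

$$
p_t=\arg\min_w\Big\{f(w)+\frac{\|w-\bar c^t\|^2}{2\eta}\Big\},\qquad \chi_t=\frac{\bar c^t-p_t}\eta,\qquad \zeta_t=\bar G^t-\chi_t .
$$

Then $\chi_t\in\partial f(p_t)$, and (12) gives

$$
\bar w^{t+1}=p_t-\eta\zeta_t. \tag{19}
$$

By (9), $v_{k,i}\in\partial R(x_{k,i})$. For each half, the function

$$
R_i(w)=\frac1K\sum_k\big[R(w)-R(x_{k,i})-\langle v_{k,i},w-x_{k,i}\rangle\big]
$$

is therefore nonnegative. Let $y_{(n)}$ be the point $y_{k,i}$ at which sample $n$ is used in (7), and put

$$
\mathcal H_t(w)=\frac1N\sum_nD_n(w,y_{(n)})+\sum_{\text{halves}}\sum_i\pi_iR_i(w)\ge0 .
$$

Every sample is used exactly once, so

$$
G_k^t=s_k^t+\frac KN\sum_{n\in\mathcal S_k}\big(\nabla Q_n(y_{(n)})-h_n^t\big)+\sum_{\text{halves}}\sum_i\pi_iv_{k,i}. \tag{20}
$$

By (18) and (20), $\mathcal H_t$ equals $f$ minus an affine function with slope $\bar G^t$. Hence, for every realization,

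$$
f(w)=f(p_t)-\mathcal H_t(p_t)+\langle\bar G^t,w-p_t\rangle+\mathcal H_t(w). \tag{21}
$$

Write $\nabla Q(w)=(\nabla Q_n(w))_n$ and

$$
V_t=\|\nabla Q(p_t)-h^t\|_*^2,\quad U_t=\|\nabla Q(p_t)-h^{t+2}\|_*^2,\quad \Delta_t=\|\nabla Q(p_t)-\nabla Q(p_{t-1})\|_*^2 .
$$

The input size, output error and progress of epoch $t$ are, respectively,

$$
\begin{aligned}
I_t&=\eta\|\chi_t\|^2+V_t+\frac{P^2}\eta|c^t|^2+\eta|s^t|^2,\\
\Psi_t&=\mathcal H_t(p_t)+\eta\|\zeta_t\|^2+U_t+\frac{P^2}\eta|w^{t+1}|^2+\eta|s^{t+1}|^2,\\
\Pi_t&=\eta\|\chi_t\|^2+\Delta_t .
\end{aligned}
$$

We set $p_{-1}=p_{-2}=w^0$, so that $U_{-1}=U_{-2}=\Delta_{-1}=0$. We also set $\zeta_{-1}=0$, $\Psi_{-1}=\eta|s^0|^2$ and $\Psi_{-2}=\Pi_{-1}=0$. Then (19) holds for $t=-1$ as well.

### B. Dynamics Within One Half

Fix an epoch and one of its halves. In this subsection and in Appendices B–E we condition on all earlier epochs and drop $t$ where possible. The quantities $p$, $c$, $s$, $h$, $V$ and $I$ are then deterministic.

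Step 1 is equivalent to assigning the samples independently to the $2m$ batch positions with the stated probabilities. Let $\mathcal F_i$ be generated by the first $i$ batches of *the chosen half*, at all agents. Let $\mathcal U_i$ be the set of samples outside its first $i-1$ batches, and put

$$
r_i=1-\sum_{l<i}\pi_l\in[1/2,1].
$$

The set $\mathcal U_i$ contains the whole other half, even when that half is processed first. For either half, the following statements hold.

- The events $\{n\in\mathcal U_i\}$ are independent and have probability $r_i$.
- Both $\mathcal U_i$ and $y_i$ are $\mathcal F_{i-1}$-measurable.
- Given $\mathcal F_{i-1}$, the samples of $\mathcal U_i$ enter batch $i$ independently, each with probability $\pi_i/r_i$.

Let $v_p=\chi-\nabla J(p)\in\partial R(p)$, and define

$$
\begin{aligned}
F_i(w)&=\frac1{Nr_i}\sum_{n\in\mathcal U_i}D_n(w,p)+\frac{\|w-p\|^2}{2\eta}+\big[R(w)-R(p)-\langle v_p,w-p\rangle\big],\\
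H_i(w)&=\frac1{Nr_i}\sum_{n\in\mathcal U_i}D_n(w,y_{k(n),i})+\frac{\|w-\bar y_i\|^2}{2\eta}+R_i(w).
\end{aligned}
$$

All summands are nonnegative. Since $\mathcal U_i$ and $r_i$ decrease with $i$,

$$
r_iF_i(w)\le r_{i-1}F_{i-1}(w)\qquad\text{for all }w\text{ and }i\ge2. \tag{22}
$$

This holds for every realization, and hence also at points that depend on the removed batch. Moreover, $F_i=H_i+\ell_i$, where $\ell_i$ is affine, $\ell_i(p)=-H_i(p)$, and

$$
\nabla\ell_i=\frac1{Nr_i}\sum_{n\in\mathcal U_i}\big(\nabla Q_n(y_{k(n),i})-\nabla Q_n(p)\big)+\frac{\bar y_i-p}\eta+\bar v_i-v_p. \tag{23}
$$

Let $u_0=\bar c$ and $u_i=\bar x_{i-1}+\alpha_i(\bar x_i-\bar x_{i-1})$. Equation (10) gives $u_{i-1}=\bar x_{i-1}+\alpha_i(\bar y_i-\bar x_{i-1})$. Together with (8), (9) and (18), this yields

$$
b_i\bar x_i=b_{i-1}\bar x_{i-1}+a_iu_i,\qquad u_i=u_{i-1}-a_id_i,\qquad d_i:=\bar g_i+\bar v_i+\frac{\bar y_i-\bar c}\eta. \tag{24}
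$$

We will bound the two quantities

$$
\begin{aligned}
\Sigma&=b_m\mathbb EF_m(\bar x_m)+\max_{0\le i\le m}\mathbb E\|u_i-p\|^2+\sum_{i=1}^m\mathbb E\big[\|u_i-u_{i-1}\|^2+b_{i-1}H_i(\bar x_{i-1})+a_iH_i(p)\big],\\
S&=\sum_{i=1}^m\mathbb E\big[b_iH_i(\bar x_i)+\alpha_i^2|z_i|^2\big].
\end{aligned}
$$

Terms with the factor $b_0=0$ are always omitted. All other arguments of $F_i$ and $H_i$ lie in $\operatorname{dom}R$.

Finally, define the gradient noise $\xi_{k,i}$ by

$$
g_{k,i}=s_k+\varphi_{k,i}(y_{k,i})+\xi_{k,i},\qquad \varphi_{k,i}(y)=\frac K{Nr_i}\sum_{n\in\mathcal U_i\cap\mathcal S_k}\big(\nabla Q_n(y)-h_n\big). \tag{25}
$$

### C. Useful Inequalities

The following lemmas hold for all sufficiently small $\tau$.

**Lemma 2 (Gradient Noise).** *We have $\mathbb E[\xi_i\mid\mathcal F_{i-1}]=0$ and $d_i=\nabla\ell_i+e_i+\bar\xi_i$, where $b_m^2\mathbb E\|e_i\|^2\le\eta V$. Moreover,*

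$$
\sum_ia_i^2\,\mathbb E\|\xi_i\|_K^2=K\sum_ia_i^2\,\mathbb E\|\bar\xi_i\|^2\lesssim P(\tau\Sigma+\eta V). \tag{26}
$$

**Proof.** See Appendix B. ∎

**Lemma 3 (Network Average).** $\Sigma\lesssim\eta I+S$.

**Proof.** See Appendix C. ∎

**Lemma 4 (Disagreement).** $S\lesssim\tau(\Sigma+\eta I)$.

**Proof.** See Appendix D. ∎

Substituting Lemma 4 into Lemma 3 gives, for small $\tau$ and for each half,

$$
\Sigma+S\lesssim\eta I=\tau b_mI. \tag{27}
$$

We now return to unconditional expectations.

**Lemma 5 (Epoch Errors).** *For $t\ge0$,*

$$
\mathbb E\Psi_t\lesssim\tau\,\mathbb E[\Pi_t+\Pi_{t-1}+\Psi_{t-1}+\Psi_{t-2}].
$$

**Proof.** See Appendix E. ∎

**Lemma 6 (Energy Recursion).** *Let $\hat w^t=\bar c^t+(\bar c^t-\bar w^t)/\beta$ and*

$$
\mathcal E_t=f(p_{t-1})-f(w^\star)+\frac{\beta^2}{2\eta}\|\hat w^t-w^\star\|^2 .
$$

*For every realization and $t\ge0$,*

$$
\mathcal E_{t+1}\le\rho\,\mathcal E_t-\tfrac1{16}\Pi_t+3(\Psi_t+\Psi_{t-1}).
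$$

**Proof.** See Appendix F. ∎

### D. Linear Convergence

**Proof of Theorem 1.** Fix $T\ge0$, and put

$$
\widehat\Psi=\sum_{t=0}^T\rho^{-t}\mathbb E\Psi_t,\qquad \widehat\Pi=\sum_{t=0}^T\rho^{-t}\mathbb E\Pi_t.
$$

Since $\rho\ge1/2$, Lemma 5 gives $\widehat\Psi\lesssim\tau(\widehat\Pi+\widehat\Psi+\Psi_{-1})$. For small $\tau$ this implies $\widehat\Psi\lesssim\tau(\widehat\Pi+\Psi_{-1})$. Summing Lemma 6 with weights $\rho^{-t}$ gives

$$
\rho^{-T}\mathbb E\mathcal E_{T+1}+\tfrac1{16}\widehat\Pi\le\mathcal E_0+9\widehat\Psi+3\Psi_{-1}.
$$

After a final decrease of $\tau$, these inequalities yield

$$
\rho^{-T}\mathbb E\mathcal E_{T+1}+\widehat\Psi\lesssim\mathcal E_0+\Psi_{-1}. \tag{28}
$$

Since $\hat w^0=w^0$ and $\beta^2/\eta=\nu/4$, strong convexity gives $\mathcal E_0\le\frac54(f(w^0)-f(w^\star))$. By (19), strong convexity and $\eta\le1/\nu$,

$$
\frac1K\sum_k\|w_k^{T+1}-w^\star\|^2\le2\|p_T-w^\star\|^2+2\eta^2\|\zeta_T\|^2+|w^{T+1}|^2\le\frac4\nu(\mathcal E_{T+1}+\Psi_T).
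$$

Take expectations and use (28), together with $\mathbb E\Psi_T\le\rho^T\widehat\Psi$. This proves (14). ∎

## Appendix B. Proof of Lemma 2

Let $\omega_n=\nabla Q_n(p)-h_n$. These vectors are deterministic, and $\frac1N\sum_n\|\omega_n\|^2\le\delta V$. By (18),

$$
\bar s=\nabla J(p)-\frac1N\sum_n\omega_n=\frac{\bar c-p}\eta-v_p-\frac1N\sum_n\omega_n .
$$

Insert this and (25) into (24), and compare with (23). We obtain $d_i=\nabla\ell_i+e_i+\bar\xi_i$ with

$$
e_i=\frac1N\sum_n\Big(\frac{\mathbf 1\{n\in\mathcal U_i\}}{r_i}-1\Big)\omega_n .
$$

The coefficients are independent and centered, with variance $(1-r_i)/r_i\le1$. Hence $\mathbb E\|e_i\|^2\le\delta V/N$. By (16) and $P\le K$, we have $b_m^2\delta/N\le\eta$, which proves the bound on $e_i$.

Next,

$$
\xi_{k,i}=\frac KN\sum_{n\in\mathcal U_i\cap\mathcal S_k}\Big(\frac{\mathbf 1\{n\in\mathcal B_{k,i}\}}{\pi_i}-\frac1{r_i}\Big)\big(\nabla Q_n(y_{k,i})-h_n\big).
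$$

Given $\mathcal F_{i-1}$, the coefficients are independent and centered, with variance at most $1/(\pi_ir_i)$. This proves the zero conditional mean and the equality in (26). Since

$$
\|\nabla Q_n(y)-h_n\|^2\le4\delta D_n(p,y)+2\|\omega_n\|^2,
$$

it also gives

$$
\mathbb E\|\xi_i\|_K^2\le\frac{K\delta}{N\pi_i}\big(4\,\mathbb EH_i(p)+2V\big).
$$

Multiply by $a_i^2=2b_ma_i\pi_i$ and sum over $i$. By (16), the result is at most $2\tau P(4\Sigma+2b_mV)=P(8\tau\Sigma+4\eta V)$. ∎

## Appendix C. Proof of Lemma 3

Since $\ell_i$ is affine, (24) gives

$$
b_i\ell_i(\bar x_i)=b_{i-1}\ell_i(\bar x_{i-1})-a_iH_i(p)+a_i\langle\nabla\ell_i,u_i-p\rangle .
$$

It also gives

$$
2a_i\langle d_i,u_i-p\rangle=\|u_{i-1}-p\|^2-\|u_i-p\|^2-\|u_i-u_{i-1}\|^2 .
$$

Substitute $\ell_i=F_i-H_i$ and $\nabla\ell_i=d_i-e_i-\bar\xi_i$, and use

$$
-a_i\langle\bar\xi_i,u_i-u_{i-1}\rangle\le a_i^2\|\bar\xi_i\|^2+\tfrac14\|u_i-u_{i-1}\|^2 .
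$$

The result is

$$
\begin{aligned}
&b_iF_i(\bar x_i)+\tfrac12\|u_i-p\|^2+\tfrac14\|u_i-u_{i-1}\|^2+b_{i-1}H_i(\bar x_{i-1})+a_iH_i(p)\\
&\quad\le b_{i-1}F_i(\bar x_{i-1})+\tfrac12\|u_{i-1}-p\|^2+b_iH_i(\bar x_i)+a_i^2\|\bar\xi_i\|^2\\
&\qquad-a_i\langle\bar\xi_i,u_{i-1}-p\rangle+a_i\|e_i\|\,\|u_i-p\| .
\end{aligned}\tag{29}
$$

Multiply (29) by the deterministic number $r_i$. By (22) and $r_i\le r_{i-1}$, the first two terms on each side telescope when we sum over $i$. The inner product has mean zero because $u_{i-1}$ is $\mathcal F_{i-1}$-measurable. By Cauchy–Schwarz, Lemma 2 and $\sum_ia_i=b_m$,

$$
\sum_ia_i\,\mathbb E\big[\|e_i\|\,\|u_i-p\|\big]\le\sqrt{\eta V\Sigma}.
$$

Summing up to each index $l\le m$, and using $r_i\in[1/2,1]$ and (26), we obtain

$$
\Sigma\lesssim\|\bar c-p\|^2+S+\tau\Sigma+\eta V+\sqrt{\eta V\Sigma}.
$$

Here $\|\bar c-p\|^2+\eta V\le\eta I$. Young's inequality handles the square root, and $\tau\Sigma$ is absorbed for small $\tau$. ∎

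## Appendix D. Proof of Lemma 4

Set $y_0=c$ and $g_0=0$, and define

$$
X=\sum_{i=1}^m\alpha_i^2\mathbb E|z_i|^2,\qquad Y=\sum_{i=1}^m\alpha_i^2\mathbb E|y_i|^2,\qquad \Gamma=\sum_{i=1}^ma_i^2\mathbb E|g_i-g_{i-1}|^2 .
$$

*Step 1: mixing.* We have $|x|^2=\frac1{2K^2}\sum_{k,l}\|x_k-x_l\|^2$. Both $\operatorname{prox}_{\mu R}$ and $\mathrm{Id}-\operatorname{prox}_{\mu R}$ are nonexpansive, so

$$
|x_i|\le|z_i|,\qquad \mu|v_i|\le|z_i|. \tag{30}
$$

By (10), $|y_{i+1}|\le2|z_i|+|z_{i-1}|$ for $i\ge1$. Since $\alpha_{i+1}\le2\alpha_i$ and $y_1=z_0=c$,

$$
Y\lesssim|c|^2+X. \tag{31}
$$

Equation (8) can be written as

$$
z_i=W\big(z_{i-1}+(1-\mu/\eta)(y_i-y_{i-1})-\mu(g_i-g_{i-1})\big),
$$

and $\mu\le\eta$ by (16). Apply (3), square, and sum with weights $\alpha_i^2$. This gives $X\lesssim\gamma^2(|c|^2+X+Y+\Gamma)$. For small $\tau$, (31) then implies

$$
X\lesssim\gamma^2(|c|^2+\Gamma). \tag{32}
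$$

*Step 2: gradient increments.* Let $i\ge2$. Removing batch $i-1$ from the sum in (25) gives

$$
\begin{aligned}
r_i\varphi_{k,i}(y_{k,i-1})&=r_{i-1}\varphi_{k,i-1}(y_{k,i-1})-\pi_{i-1}(g_{k,i-1}-s_k)\\
&=r_i\varphi_{k,i-1}(y_{k,i-1})-\pi_{i-1}\xi_{k,i-1}.
\end{aligned}
$$

Consequently,

$$
g_{k,i}-g_{k,i-1}=\varphi_{k,i}(y_{k,i})-\varphi_{k,i}(y_{k,i-1})+\xi_{k,i}-\frac{r_{i-1}}{r_i}\xi_{k,i-1}. \tag{33}
$$

Add and subtract $\varphi_{k,i}(\bar x_{i-1})$, and apply Lemma 1 twice with $x=\bar x_{i-1}$ and $\mathcal O=\mathcal U_i\subseteq\mathcal U_{i-1}$. We find

$$
\frac1K\sum_k\|\varphi_{k,i}(y_{k,i})-\varphi_{k,i}(y_{k,i-1})\|^2\lesssim PL\big(H_i(\bar x_{i-1})+H_{i-1}(\bar x_{i-1})\big).
$$

Since $La_i^2=L\mu b_i\le4b_{i-1}$, these terms contribute $\lesssim P(\Sigma+S)$ to $\Gamma$. The noise terms in (33) are bounded by (26), using $a_i\le2a_{i-1}$.

For $i=1$, insert $\nabla Q_n(p)$ into (25) and apply Lemma 1 to get

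$$
|g_1|^2\lesssim|s|^2+\|\xi_1\|_K^2+PL\big(H_1(p)+V\big).
$$

Here $a_1=\mu\le\min\{\eta,1/L\}$. Altogether, $\Gamma\lesssim P(\Sigma+S+\eta I)$. With (32), (17) and $P^2|c|^2\le\eta I$, this gives

$$
P^2X\lesssim\tau(\Sigma+S+\eta I). \tag{34}
$$

*Step 3: the terms $H_i(\bar x_i)$.* We use the identity

$$
D_n(x,y)=D_n(x,y')+D_n(y',y)+\langle\nabla Q_n(y')-\nabla Q_n(y),x-y'\rangle
$$

with $x=\bar x_i$, $y=y_{k(n),i}$ and $y'=\bar y_i$. Summing over $n$ and using (2) and the smoothness of $J$,

$$
\begin{aligned}
\frac1N\sum_nD_n(\bar x_i,y_{k(n),i})&\le\frac L2\|\bar x_i-\bar y_i\|^2+\frac{PL}2|y_i|^2+PL|y_i|\,\|\bar x_i-\bar y_i\|\\
&\le L\|\bar x_i-\bar y_i\|^2+LP^2|y_i|^2 .
\end{aligned}
$$

Convexity of $R$ and (30) give

$$
R_i(\bar x_i)\le\frac1K\sum_k\langle v_{k,i}-\bar v_i,x_{k,i}-\bar x_i\rangle\le\frac{|z_i|^2}\mu .
$$

Since $r_i\ge1/2$, it follows that

$$
H_i(\bar x_i)\le2\Big(L+\frac1\eta\Big)\big(\|\bar x_i-\bar y_i\|^2+P^2|y_i|^2\big)+\frac{|z_i|^2}\mu .
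$$

Multiply by $b_i=\mu\alpha_i^2$ and sum, using $\alpha_i(\bar x_i-\bar y_i)=u_i-u_{i-1}$. By (16), (31) and (34),

$$
S\le8\tau(\Sigma+P^2Y)+2X\lesssim\tau(\Sigma+S+\eta I).
$$

Absorbing $\tau S$ completes the proof. ∎

## Appendix E. Proof of Lemma 5

We bound the five terms of $\Psi_t$ conditionally on earlier epochs. We apply (27) to each half separately and combine the halves by the triangle inequality. No independence between them is needed.

*1) The gap.* A sample of $\mathcal U_i$ enters batch $i$ with conditional probability $\pi_i/r_i$. The expected contribution of one half to $\mathcal H_t(p)$ is therefore at most

$$
\sum_i\pi_i\mathbb EH_i(p)\le\frac\Sigma{2b_m}\lesssim\tau I.
$$

*2) The slope.* By (24), one half contributes to $\zeta_t$ the vector

$$
\sum_i\pi_i(\bar g_i+\bar v_i-\chi)=\frac{u_0-u_m}{2b_m}-\frac1\eta\sum_i\pi_i(\bar y_i-p).
$$

Since $\|\bar y_i-p\|^2\le2\eta H_i(p)$, its second moment multiplied by $\eta$ is $\lesssim\eta\Sigma/b_m^2+\Sigma/b_m\lesssim\tau I$.

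*3) The snapshots.* Let $\mathcal O$ be the set of samples in the other half. Then $\mathcal O\subseteq\mathcal U_m$, and $h_n^{t+2}=\nabla Q_n(y_{k(n),m})$ on $\mathcal O$. Insert $\nabla Q_n(\bar x_m)$ and apply Lemma 1 twice with $x=\bar x_m$. This gives

$$
\big\|\mathbf 1_{\mathcal O}\,(\nabla Q(p)-h^{t+2})\big\|_*^2\le8\big(F_m(\bar x_m)+H_m(\bar x_m)\big).
$$

The expectation of the right side is at most $8(\Sigma+S)/b_m$. The two sets $\mathcal O$ partition the samples, so $\mathbb EU_t\lesssim\tau I$.

*4) Disagreement of $w^{t+1}$.* By (30), each half satisfies

$$
\mathbb E\Big|\sum_i\pi_iv_i\Big|^2\le\frac1{4b_m^2}\mathbb E\Big(\sum_i\alpha_i|z_i|\Big)^2\le\frac{mS}{4b_m^2}\lesssim\frac{mI}\eta .
$$

Insert $\nabla Q_n(p)$ into (20). Lemma 1, part 1 and (17) then give

$$
\eta\,\mathbb E|G^t|^2\lesssim\eta|s|^2+P\eta L\big(\mathbb E\mathcal H_t(p)+V\big)+mI\lesssim Pm^2I.
$$

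By (12), (3) and (17),

$$
\frac{P^2}\eta\mathbb E|w^{t+1}|^2\lesssim\gamma^{2m}P^3m^2I\le\tau I.
$$

*5) Disagreement of $s^{t+1}$.* Inserting $\nabla Q(p_{t-1})$ and $\nabla Q(p_t)$ gives

$$
|\sigma^{t+1}-\sigma^t|^2\le PL\|h^{t+1}-h^t\|_*^2\le3PL(U_{t-1}+\Delta_t+V_t).
$$

By (12) and (17), $\eta|s^{t+1}|^2\lesssim\tau(I_t+U_{t-1}+\Delta_t)$.

Thus the conditional mean of $\Psi_t$ is $\lesssim\tau(I_t+U_{t-1}+\Delta_t)$. The triangle inequality gives

$$
V_t\le3(\Delta_t+\Delta_{t-1}+U_{t-2}).
$$

Also $|c^0|=0$, and $|c^t|\le2|w^t|+|w^{t-1}|$ for $t\ge1$. Hence

$$
I_t+U_{t-1}+\Delta_t\lesssim\Pi_t+\Pi_{t-1}+\Psi_{t-1}+\Psi_{t-2}.
$$

Taking expectations proves the lemma. ∎

## Appendix F. Proof of Lemma 6

Write $p=p_t$, $\bar c=\bar c^t$, $\bar G=\bar G^t$ and $\varepsilon=\mathcal H_t(p)$. Recall that $\rho=1-\beta$ and $\beta\le1/2$. From (12) and (13),

$$
\hat w^{t+1}=\bar w^t+\frac{\bar w^{t+1}-\bar w^t}\beta=\rho\hat w^t+\beta\bar c-\frac\eta\beta\bar G .
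$$

Expanding the square and using convexity of the squared norm,

$$
\begin{aligned}
\frac{\beta^2}{2\eta}\|\hat w^{t+1}-w^\star\|^2\le{}&\rho\frac{\beta^2}{2\eta}\|\hat w^t-w^\star\|^2+\frac{\beta^3}{2\eta}\|\bar c-w^\star\|^2\\
&-\langle\bar G,\bar c-\rho\bar w^t-\beta w^\star\rangle+\frac\eta2\|\bar G\|^2 .
\end{aligned}\tag{35}
$$

The function $\mathcal H_t$ is nonnegative, and it is $\nu$-strongly convex by (21). Evaluating it at the midpoint of $p$ and $w^\star$ shows that

$$
\mathcal H_t(w^\star)\ge\frac\nu4\|p-w^\star\|^2-\varepsilon.
$$

Inserting $\nabla Q_n(y_{(n)})$ into $\Delta_t$ and applying Lemma 1 twice shows that

$$
\mathcal H_t(p_{t-1})\ge\frac{\Delta_t}8-\varepsilon.
$$

Now add (21) at $w=p_{t-1}$ and at $w=w^\star$, with weights $\rho$ and $\beta$. The last two bounds give

$$
\begin{aligned}
f(p)-f(w^\star)\le{}&\rho\big(f(p_{t-1})-f(w^\star)\big)+\langle\bar G,p-\rho p_{t-1}-\beta w^\star\rangle\\
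&+2\varepsilon-\frac{\Delta_t}{16}-\frac{\beta\nu}4\|p-w^\star\|^2 .
\end{aligned}\tag{36}
$$

Add (35) and (36). By (19), their inner products sum to $-\eta\langle\bar G,\chi_t+\rho\zeta_{t-1}\rangle$. Since $\beta^2/\eta=\nu/4$ and $\bar c=p+\eta\chi_t$,

$$
\frac{\beta^3}{2\eta}\|\bar c-w^\star\|^2\le\frac{\beta\nu}4\|p-w^\star\|^2+\frac\eta8\|\chi_t\|^2 .
$$

Since $\bar G=\chi_t+\zeta_t$,

$$
\tfrac12\|\bar G\|^2-\langle\bar G,\chi_t\rangle=\tfrac12\|\zeta_t\|^2-\tfrac12\|\chi_t\|^2,
$$

$$
-\rho\langle\bar G,\zeta_{t-1}\rangle\le\tfrac18\|\chi_t\|^2+\tfrac12\|\zeta_t\|^2+\tfrac52\|\zeta_{t-1}\|^2 .
$$

Combining these relations,

$$
\mathcal E_{t+1}\le\rho\,\mathcal E_t-\frac\eta4\|\chi_t\|^2-\frac{\Delta_t}{16}+2\varepsilon+\eta\|\zeta_t\|^2+\frac52\eta\|\zeta_{t-1}\|^2,
$$

which implies the lemma. ∎

## Appendix G. Proof of Proposition 1

Write $w[j]$ for the coordinates of $w\in\ell_2$, with the convention $w[0]=1$. Let

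$$
\phi_o(w)=\frac12\sum_{j\text{ odd}}(w[j-1]-w[j])^2,\qquad \phi_e(w)=\frac12\sum_{j\ge2\text{ even}}(w[j-1]-w[j])^2 .
$$

Both are convex with $2$-Lipschitz gradients. For $a>0$, the minimizer of $J=\frac\nu2\|w\|^2+a(\phi_o+\phi_e)$ is $w^\star[j]=e^{-jx}$, where $x>0$ solves $2\cosh x-2=\nu/a$. In particular, $x\le\sqrt{\nu/a}$.

A vector supported on the first $j$ coordinates has squared error at least $e^{-2jx}\|w^\star\|^2$. The required accuracy therefore forces

$$
j\ge\tfrac12\sqrt{a/\nu}\,\ln(1/\epsilon).
$$

In a span-based method, the largest nonzero coordinate index in the network grows by at most one per gradient evaluation. A new odd index requires $\nabla\phi_o$, and a new even index requires $\nabla\phi_e$. Beyond the first index, the query point must have the preceding coordinate nonzero.

Give every sample the loss $\frac\nu2\|w\|^2$, and modify the losses as follows.

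For (a), take $a=\delta/(8N)$. Add $Na\phi_o$ to one loss and $Na\phi_e$ to another. One of these two samples must be evaluated at least $j/2$ times.

For (b), take $a=L/8$. Add $a\phi_o/q_k$ to every loss of agent $k$ and $a\phi_e/q_l$ to every loss of agent $l$. Each new coordinate must travel from one of these agents to the other before the next can appear. This costs at least $(j-1)\operatorname{dist}(k,l)$ rounds.

In both cases the losses have smoothness at most $\nu+\delta/4\le\delta$, and $J$ has smoothness at most $\nu+4a\le L$.

For the last assertion, take a 3-regular expander on $n_0$ vertices and replace each edge by a path of length $b\le n_0$. Let $A$ be the identity minus one sixth of the graph Laplacian. Then $K\le2n_0^2$, and the diameter is $\Omega(b\log n_0)=\Omega(b\log K)$.

Let $\phi$ be a function on the vertices, let $\phi_0$ be its mean over the original vertices, and let $\mathcal Q$ be the sum of its squared edge increments. Expansion and Cauchy–Schwarz along the paths give $\sum_{\text{original}}(\phi-\phi_0)^2\lesssim b\mathcal Q$. Comparing every other vertex with an endpoint of its path gives $\sum_{\text{all}}(\phi-\phi_0)^2\lesssim b^2\mathcal Q$. Hence $1-\lambda=\Omega(b^{-2})$, which proves the assertion. ∎
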